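\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\ts}{\mathsf{timestamp}}
\newcommand{\pr}{\mathsf{price}}
\newcommand{\q}{\mathsf{qty}}
\newcommand{\Q}{\mathsf{Qty}}
\newcommand{\vol}{\mathsf{Vol}}
\newcommand{\locate}{\mathsf{Locate}}

\begin{document}
\title{Short Proofs for the Exchange Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Garg and Sarswat proved two contrasting bounds for call auctions with $n$ orders in the comparison model. Finding a matching of maximum volume takes $\Omega(n\log n)$ time, whereas a fair matching of maximum volume at a uniform price can be found in $O(n)$ time. We give short proofs of both.

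The lower bound follows by counting outputs. The count remains valid when the algorithm may ask arbitrary yes/no questions about pairs of prices, and in that model it improves their bound from $\Omega(n\sqrt{\log n})$ to the optimal $\Omega(n\log n)$. The upper bound follows from one weighted selection among the bids and asks taken together, guided by the classical order-statistic rule for clearing a market. The only outside result used in these two proofs is linear time selection.
\end{abstract}

\paragraph{Key words:} Call Auctions, Weighted Selection, Decision Trees, Time Complexity.

\section{Introduction}

An exchange holds $n$ requests to trade a product. A \emph{bid} offers to buy up to a given quantity at or below a given price, and an \emph{ask} offers to sell up to a given quantity at or above a given price. The exchange decides who trades with whom, how much, and at what price. The result is a \emph{matching}, and the number of units sold is its \emph{volume}. Two objectives are common.

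\begin{description}
\item[Task 1:] Maximize the volume, allowing each trade its own price.
\item[Task 2:] Maximize the volume, using one price for all trades.
\end{description}

Either task can be done in $O(n\log n)$ time by sorting the requests and pairing them greedily. Garg and Sarswat~\cite{GS24} showed that in the comparison model this is optimal for Task~1, while Task~2 can be done in linear time, even when the priorities of the traders must be respected. We reprove both halves of their result. In outline, a solution to Task~1 can be forced to spell out an arbitrary permutation, whereas a solution to Task~2 can be read off from a single position in the merged list of requests.

\subsection{Preliminaries}

We work in the setting of~\cite{GS24}. The input is a set $B$ of bids and a set $A$ of asks, together called \emph{orders}, and $n=|B|+|A|$. An order $w$ carries four natural numbers: an id, an arrival time $\ts(w)$, a limit $\pr(w)$, and a quantity $\q(w)\ge1$. No two orders share an id or a timestamp. The total quantity of a set $\Omega$ of orders is written $\vol(\Omega)$.

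\begin{definition}[matching, volume, uniform]
A \emph{transaction} is a tuple $(b,a,q,p)$ with $b\in B$, $a\in A$, an integer quantity $q\ge1$, and a price $p$ satisfying $\pr(a)\le p\le\pr(b)$. For a set $M$ of transactions, the \emph{volume} $\vol(M)$ is their total quantity, and $\Q(w,M)$ is the total quantity of those involving $w$. We call $M$ a \emph{matching} if $\Q(w,M)\le\q(w)$ for every order $w$, and \emph{uniform} if its transactions all have the same price.
\end{definition}

\begin{definition}[competitiveness, fair]
Of two bids, the one with the higher limit is \emph{more competitive}; of two asks, it is the one with the lower limit. Ties go to the earlier timestamp. A matching $M$ is \emph{fair} if, whenever $\Q(w,M)>0$, every more competitive order $w'$ on the same side has $\Q(w',M)=\q(w')$.
\end{definition}

Adding fairness to the two tasks gives the following problems.
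\begin{description}
\item[Problem 1] Among the fair matchings, find one of largest volume.
\item[Problem 2] Among the fair and uniform matchings, find one of largest volume.
\end{description}

Algorithms are deterministic. They see the ids, timestamps and quantities, and can add, subtract and compare such numbers in unit time. Limit prices are accessible only through unit-time queries, of one of two kinds.
\begin{description}
\item[The comparison model:] A query asks whether $\pr(w)\le\pr(w')$.
\item[The binary query model:] A query asks for $f(\pr(w),\pr(w'))$, where the algorithm may choose any $f:\mathbb N\times\mathbb N\to\{0,1\}$ each time. Comparisons are a special case.
\end{description}
Since prices are hidden, our algorithm reports its transaction price by naming an order with that limit. Our lower bound holds even if transaction prices need not be reported.

\subsection{Results, techniques, and discussion}

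The earlier bounds are as follows.
\begin{itemize}
\item Wurman, Walsh and Wellman~\cite{WWW98} clear a uniform price auction in $O(n\log n)$ time.
\item Niu and Parsons~\cite{NP13} solve Problem~1 in $O(n\log n)$ time for unit quantities. Formally verified sorting-based algorithms for both problems, with arbitrary quantities, appear in~\cite{NSS21}, and with $O(n\log n)$ implementations in~\cite{GRSS24}.
\item Garg and Sarswat~\cite[Theorem~1.8]{GS24} show that finding a maximum volume matching takes $\Omega(n\log n)$ time in the comparison model and $\Omega(n\sqrt{\log n})$ time in the binary query model. They also solve Problem~2 in $O(n)$ time~\cite[Theorem~1.11]{GS24}.\footnote{Theorem numbers, descriptions of proofs, and the open question mentioned below refer to the arXiv version of~\cite{GS24}. We have not compared our proofs with those in the later conference version.}
\end{itemize}

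Our first result contains both of these lower bounds.

\begin{theorem}[Result 1]\label{thm:lower}
In the binary query model, and hence in the comparison model, every deterministic algorithm that outputs a maximum volume matching makes at least
\[
\log_2\bigl(\lfloor n/2\rfloor!\bigr)=\Omega(n\log n)
\]
queries on some input of $n$ orders with unit quantities and limits at most $n/2$. The same holds for Problem~1.
\end{theorem}

Together with the known upper bound, this shows that Problem~1 has complexity $\Theta(n\log n)$ in the binary query model, which answers a question in~\cite[Section~5]{GS24}.

The proof in~\cite{GS24} strengthens a demand-supply inequality and uses it in a reduction from element distinctness on a small domain. It then bounds the complexity of that problem by a poset argument in one model and by a theorem of Boppana~\cite{B94} in the other. We need none of these steps. We keep only the inputs that their reduction builds from permutations, and observe that the maximum matching reveals the permutation. The rest is the textbook count of leaves, as used for sorting and for matching nuts and bolts~\cite{ABFKNO94}.\footnote{A footnote in~\cite{GS24} mentions a sorting-style entropy argument for the comparison model, and reports that it gives nothing non-trivial for binary queries. Counting outputs does not depend on the kind of query.}

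Our second result is the upper bound of Garg and Sarswat, with a different algorithm and proof.

\begin{theorem}[Result 2]\label{thm:upper}
In the comparison model, a deterministic algorithm finds in $O(n)$ time a fair and uniform matching whose volume is the largest among all uniform matchings. Quantities are arbitrary and limits may repeat.
\end{theorem}

The algorithm in~\cite{GS24} consists of two mutually recursive procedures. Each halves one side of the market and runs a weighted selection on the other, after a dummy order has balanced the sides. Correctness is proved by an inductive comparison with the sorting-based algorithm of~\cite{NSS21}, whose own correctness is quoted. We run one weighted selection, at a rank known in advance, and check the output directly against the definitions.

The idea behind this step is classical. For unit quantities, a clearing price is an order statistic of the bids and asks taken together. This rule, with the count showing that it balances the market, underlies the $k$-double auction~\cite{RSW94} and the $M$th and $(M+1)$st price rules of~\cite{WWW98}. Our contribution is to apply it to Problem~2, with a tie-breaking rule that makes fairness and maximum volume immediate. The two subroutines, weighted selection and greedy pairing, are standard, and versions of both appear in~\cite{GS24}. We prove what we need about them.

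\subsection{Other related work}

Jantschgi, Nax, Pradelski and Pycia~\cite{JNPP22} characterize market clearing in double auctions in the presence of ties, for both finite and infinite markets, and relate it to the $k$-double auction.

\medskip\noindent\textbf{Organization of the paper.} Sections~\ref{sec:lower} and~\ref{sec:upper} prove Theorems~\ref{thm:lower} and~\ref{thm:upper}, independently of each other. Section~\ref{sec:value} is a supplement on which neither theorem depends. Section~\ref{sec:end} closes with a question.

\section{Maximum volume matching lower bound}\label{sec:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m=\lfloor n/2\rfloor$. For each permutation $\pi$ of $\{1,\dots,m\}$, take bids $b_1,\dots,b_m$ and asks $a_1,\dots,a_m$ with
\[
\pr(b_i)=i,\qquad \pr(a_j)=\pi(j).
\]
If $n$ is odd, add a bid with limit $0$, which cannot trade. All quantities are $1$, and the ids and timestamps do not depend on $\pi$.

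Pairing each $a_j$ with $b_{\pi(j)}$ gives a fair matching of volume $m=\vol(A)$. So a correct output, with or without the fairness requirement, has volume $m$. It therefore pairs each $a_j$ with $b_{\sigma(j)}$ for some permutation $\sigma$ satisfying $\sigma(j)\ge\pi(j)$ for all $j$. Since $\sum_j\sigma(j)=\sum_j\pi(j)$, we get $\sigma=\pi$.

Thus the $m!$ inputs require $m!$ different pairings. The inputs differ only in their limits, so the pairing that the algorithm outputs is determined by the answers to its queries. If it makes at most $t$ queries on each input, its decision tree on these inputs has at most $2^t$ leaves. Hence $2^t\ge m!$.
\end{proof}

\subsection{Computing only the volume}\label{sec:value}

The lower bound in~\cite{GS24} is stated for algorithms that output a matching, but its proof looks only at the volume. For completeness, we show that our count can be adapted to that setting. We use the familiar trick of swapping adjacent values, and the Ramsey argument of Moran, Snir and Manber~\cite{MSM85}.

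\begin{proposition}\label{prop:value}
In either model, if limits range over all of $\mathbb N$, a deterministic algorithm that computes the maximum volume makes at least $\log_2(\lfloor n/2\rfloor!)$ queries in the worst case.
\end{proposition}

\begin{proof}
Consider comparisons first. Change the limits above to $\pr(b_i)=2i$ and $\pr(a_j)=2\pi(j)-1$. They are now distinct, and the maximum volume is still $m$. Suppose that the algorithm does not compare some $a_j$ with $b_i$, where $i=\pi(j)$. Swapping these two consecutive limits changes none of the answers it receives. But the maximum volume drops, since the $m-i+1$ asks with limit at least $2i$ can now trade only with $b_{i+1},\dots,b_m$. So all $m$ of these comparisons are made. If the input for $\sigma$ reaches the same leaf as the input for $\pi$, they give $\sigma(j)\le\pi(j)$ for all $j$, whence $\sigma=\pi$. Again there are at least $m!$ leaves.

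Now take a binary query tree of finite height for these $n$ orders. It uses finitely many functions $f$. Colour each pair $x<y$ of natural numbers by the list of all values $f(x,y)$, $f(y,x)$, $f(x,x)$. There are finitely many colours, so Ramsey's theorem gives an infinite set $h_0<h_1<\cdots$ whose pairs all have the same colour. Replace each limit $i$ by $h_i$. This preserves the maximum volume, and on inputs with distinct limits each query can now be answered by at most one comparison. The first paragraph used only such inputs, so its bound applies.
\end{proof}

\section{Uniform price matching}\label{sec:upper}

We now prove Theorem~\ref{thm:upper}. If $B$ is empty we return the empty matching, so assume that it is not.

\subsection{A useful lemma}

Imagine all the orders on one line, with limits increasing from left to right. Among orders with the same limit, put the asks first, earliest to latest, and then the bids, latest to earliest. The relative position of two orders can be decided in constant time, and the line has two properties.
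\begin{itemize}
\item[(i)] More competitive asks lie further left, and more competitive bids lie further right.
\item[(ii)] If a bid $b$ lies to the left of an ask $a$, then $\pr(b)<\pr(a)$.
\end{itemize}

Picture each order $w$ as $\q(w)$ consecutive \emph{tokens}, and \textbf{cut the line after its first $\vol(B)$ tokens}. Let $z$ be the owner of the last token before the cut. Call a token \emph{active} if it is an ask token left of the cut or a bid token right of the cut, and let $x(w)$ be the number of active tokens of $w$.

Let $V$ be the number of ask tokens left of the cut. The other $\vol(B)-V$ tokens on the left belong to bids, so exactly $V$ bid tokens lie on the right. That is,
\begin{equation}\label{eq:balance}
\sum_{a\in A}x(a)=V=\sum_{b\in B}x(b).
\end{equation}

For example, take asks $a_1=(1,2)$, $a_2=(4,3)$ and bids $b_1=(5,3)$, $b_2=(2,2)$, written as (limit, quantity). With the active tokens underlined, the line is
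\[
\underline{a_1}\ \underline{a_1}\ b_2\ b_2\ \underline{a_2}\ \Big|\ a_2\ a_2\ \underline{b_1}\ \underline{b_1}\ \underline{b_1},
\]
so $z=a_2$ and $V=3$. The lemma says that it is always optimal to trade the active tokens at the limit of $z$, however they are paired.

\begin{lemma}\label{lem:cut}
Let $M$ be a set of tuples $(b,a,q,\pr(z))$, with $b\in B$, $a\in A$ and integer $q\ge1$, such that $\Q(w,M)=x(w)$ for every order $w$. Then $M$ is a fair and uniform matching, and no uniform matching has larger volume.
\end{lemma}

\begin{proof}
An ask $a$ in $M$ has a token left of the cut and a bid $b$ in $M$ has a token right of it, so $\pr(a)\le\pr(z)\le\pr(b)$. Also $x(w)\le\q(w)$ for all $w$. Hence $M$ is a uniform matching, and its volume is $V$.

If an order has an active token, then by (i) all tokens of every more competitive order on its side are active. Hence $M$ is fair.

Finally, let $M'$ be a matching of volume greater than $V$. Its asks own more than $V$ tokens, so one of them, $a$, has a token right of the cut. Likewise, one of its bids, $b$, has a token left of the cut. By (ii), $\pr(b)<\pr(a)$. No price is acceptable to both, so $M'$ is not uniform.
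\end{proof}

\subsection{The algorithm}

It remains to find the cut and pair the active tokens, without sorting the orders or listing the tokens. We use the theorem of Blum, Floyd, Pratt, Rivest and Tarjan~\cite{BFPRT73}: the element of any given rank among $s$ elements of a totally ordered set can be found deterministically, using comparisons, in $O(s)$ time.

\begin{algorithm}[H]
\caption{Finding the $k$th token of a set $\Omega$ of orders, where $1\le k\le\vol(\Omega)$}
\begin{algorithmic}
\Function{$\locate$}{$\Omega,k$}
\If{$\Omega=\{w\}$} \Return $(w,k)$ \EndIf
\State $L\gets$ the $\lfloor|\Omega|/2\rfloor$ leftmost orders of $\Omega$ \Comment{one selection and one scan}
\If{$k\le\vol(L)$} \Return $\locate(L,k)$ \EndIf
\State \Return $\locate(\Omega\setminus L,\ k-\vol(L))$
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The algorithm has three steps.

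\emph{Step 1: find the cut.} Call $\locate(B\cup A,\vol(B))$. Every recursive call seeks the same token as its caller, so the result is the pair $(z,r)$ such that the last token before the cut is the $r$th token of $z$. The running time on $s\ge2$ orders satisfies $T(s)\le T(\lceil s/2\rceil)+O(s)$, so this step takes $O(n)$ time.

\emph{Step 2: count the active tokens.} The number $\ell(w)$ of tokens of $w$ left of the cut is $\q(w)$ if $w$ lies to the left of $z$, is $r$ if $w=z$, and is $0$ otherwise. One scan thus gives $x(a)=\ell(a)$ for every ask and $x(b)=\q(b)-\ell(b)$ for every bid.

\emph{Step 3: pair them.} Put the bids with $x>0$ in one list and the asks with $x>0$ in another, in any order. While both lists are nonempty, take their first entries $b$ and $a$, and output $(b,a,q,\pr(z))$ with $q=\min\{x(b),x(a)\}$. Then subtract $q$ from $x(b)$ and $x(a)$, and delete each entry whose value reaches $0$. Every round deletes an order, so there are at most $n$ rounds.

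The totals of $x$ on the two lists start equal by~\eqref{eq:balance} and stay equal, so the lists run out together. Every order therefore trades exactly its number of active tokens, and Lemma~\ref{lem:cut} applies to the output.
\end{proof}

\section{Conclusions}\label{sec:end}

For deterministic algorithms in both query models, Problem~1 has complexity $\Theta(n\log n)$ and Problem~2 can be solved in $O(n)$ time. Our arguments leave one variant untouched. Suppose that only the maximum volume is wanted, arbitrary binary queries are allowed, and all limits are at most $n$. Proposition~\ref{prop:value} does not apply, because its Ramsey step needs large limits, while the reduction of~\cite{GS24} still gives $\Omega(n\sqrt{\log n})$. We do not know whether this variant requires $\Omega(n\log n)$ queries.

\end{document}
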